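# Bi-Lipschitz Linearization of Optimal Transport on Circles and Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Many learning methods for distributions need a Euclidean representation of the 2-Wasserstein distance. Quantile functions provide an exact one on the line, while in the plane none is accurate even up to a constant factor. In this paper we settle the cases in between. We prove that the space of all probability measures on the circle embeds into Hilbert space with universally bounded distortion. We obtain the same conclusion for every finite metric graph, with a bound that depends only on its combinatorial structure. The proof writes transport on a graph as a quotient of monotone partial transport problems, and then shows that such quotients preserve Hilbert embeddability. As a consequence, the spherical sliced Wasserstein distance is within a universal factor of a Hilbertian distance in every dimension.

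## 1 Introduction

Optimal transport (OT) compares two distributions through the least cost of moving one onto the other. For the quadratic cost this gives the distance $W_2$, a standard choice when the data points of a learning problem are histograms, point clouds or measures [25].

Kernel methods, random projections and hashing, however, work in Hilbert spaces. To apply them one needs a feature map $\Psi$ with
$$W_2(\mu,\nu)\le\|\Psi(\mu)-\Psi(\nu)\|\le D\,W_2(\mu,\nu)\qquad\text{for all }\mu,\nu. \tag{1}$$
On the line, the quantile function achieves $D=1$, and sliced Wasserstein kernels rest on this fact [19]. On $\mathbb R^d$ with $d\ge2$, no finite $D$ is possible (see [3], where the planar case is credited to Austin and Naor).

This leaves one-dimensional domains with cycles. The circle is the most important of them. It carries angles, phases and hues, and it is the slice used by the spherical sliced Wasserstein distance [7]. A measure on the circle has no preferred quantile function, because the best alignment depends on both measures being compared [12]. To our knowledge, it was not known whether (1) can hold on the circle.

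We make the following contributions.

- We prove (1) on the circle with a universal constant $D$, without assumptions on densities or support sizes. We extend this to all finite metric graphs. Hence a compact connected Riemannian manifold or polyhedron admits (1) exactly when its dimension is at most one.
- We prove a general quotient theorem. If $\mathbb R^k$ acts isometrically on a subset of Hilbert space, and the squared displacement of each point is convex in the group parameter, then the quotient embeds into Hilbert space with distortion depending only on $k$.
- We derive Hilbert embeddings, and thus positive definite kernels with two-sided guarantees, for spherical sliced transport, for partial transport, and for the energy distance modulo translations.

## 2 Related Work

**Linearized OT.** Linear OT represents a measure by its optimal map from a fixed reference [28]. Circular and spherical versions are given in [13, 23]. These maps do not satisfy (1). For example, rotate two antipodal atoms of mass $1/2$ on $\mathbb R/\mathbb Z$ by a small $\varepsilon$. The $W_2$ distance is $\varepsilon$, but the optimal maps from the uniform measure differ by $1/2-\varepsilon$ on a set of measure $2\varepsilon$. In Euclidean space, bi-Hölder embeddings are known for large classes of measures [22]. The Wasserstein space of the circle was recently shown not to be flat [17].

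**Bounded support size.** Sorted projections embed uniform measures on $n$ points of the plane, and hence of the circle, with distortion $O(n^2)$ [10, 15]. For partial transport with a boundary reservoir in $\mathbb R^d$, Bate and García Pulido [6] obtain $O(n^{d+5/2})$, and they remark that growth in $n$ is unavoidable in general. We show that on an interval there is no growth.

**Trees and graphs.** Positive definite kernels on trees and graphs have been obtained from the linear cost [21], or by replacing $W_2$ with a different metric [20].

**Partial transport.** Reservoirs convert partial transport into balanced transport [8, 16]. Bai et al. [4] combine a reservoir with the monotonicity of one-dimensional plans in order to compute and slice partial transport. We use these two tools on each edge of a graph.

**Invariant features.** Bi-Lipschitz embeddings of group quotients are studied in [9]. Our construction aligns a signal at random, as weighted frames do [14]. The alignment is a Pitman-type posterior mean [26] in the Gaussian model of multi-reference alignment [5], and we bound its error by a classical testing argument [18].

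## 3 Background of Transport on Graphs

For a metric or pseudometric space $(X,d)$, let $c_2(X)$ be the least $D$ for which some map $f$ into Hilbert space satisfies $d(x,y)\le\|f(x)-f(y)\|\le D\,d(x,y)$. We use two standard consequences of Schoenberg's criterion and compactness. First, $c_2(X)$ is the supremum of $c_2$ over finite subsets of $X$. Second, upper bounds on $c_2$ pass to pointwise limits of metrics.

**Optimal transport.** For a compact metric space $M$, let $\mathcal P(M)$ be its Borel probability measures. We write $W_2^2(\mu,\nu)=\min_\gamma\int d^2\,d\gamma$, where $\gamma$ ranges over couplings of $\mu$ and $\nu$. On the line the monotone coupling is optimal.

**Profiles.** A *profile* on $[0,\ell]$ is a nondecreasing function $Q:\mathbb R\to[0,\ell]$ that equals $0$ near $-\infty$ and $\ell$ near $+\infty$. It represents the finite measure on $(0,\ell)$ obtained by pushing forward Lebesgue measure. Every finite measure on $(0,\ell)$ has a profile, unique up to null sets and the shifts $\theta\cdot Q=Q(\cdot+\theta)$. Profiles are compared in $L^2(\mathbb R)$.

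**Lemma 3.1.** *For every profile $Q$, the function $\theta\mapsto\|\theta\cdot Q-Q\|^2$ is convex.*

*Proof.* Let $q$ be the generalized inverse of $Q$. For $\theta\ge0$ and almost every $t$, we have $Q(t+\theta)-Q(t)=\int_0^\ell\mathbf 1\{t<q(x)\le t+\theta\}\,dx$. Squaring and integrating in $t$ gives
$$\|\theta\cdot Q-Q\|^2=\int_0^\ell\!\!\int_0^\ell\big(|\theta|-|q(x)-q(x')|\big)_+\,dx\,dx'.$$
Both sides are even in $\theta$, and the integrand is convex. ∎

**Boundary reservoirs.** For finite measures $\mu,\nu$ on $(0,\ell)$, the Figalli–Gigli cost $Wb_2^2(\mu,\nu)$ [16] is the infimum of $\int|x-y|^2d\gamma$ over measures $\gamma$ on $[0,\ell]^2$ whose marginals agree with $\mu$ and $\nu$ on $(0,\ell)$. If $Q,Q'$ are profiles of $\mu,\nu$, then
$$Wb_2(\mu,\nu)=\inf_\theta\|Q-\theta\cdot Q'\|. \tag{2}$$
Indeed, each pair of profiles defines an admissible $\gamma$. Conversely, given $\gamma$, discard its mass on $\{0,\ell\}^2$. The quantile functions of the remaining marginals, extended by $0$ and $\ell$, are profiles of $\mu$ and $\nu$ with no larger cost.

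**Metric graphs.** Let $G=(V,E)$ be a finite connected graph with at least one edge. Loops and parallel edges are allowed. Each edge $e$ is a segment $[0,\ell_e]$ from $e^-$ to $e^+$, and $G$ carries the shortest-path metric. Let $k=|E|-|V|+1$, and let $h$ be the largest number of vertices on a simple path. The circle has $k=h=1$.

Fix $o\in V$. For a family of profiles $Q=(Q_e)_{e\in E}$ and large $T$, set
$$\rho_T=T\sum_e(\delta_{e^-}+\delta_{e^+})-\delta_o,\qquad \mu_Q=\sum_e (Q_e)_\#\mathrm{Leb}|_{[-T,T]}-\rho_T .$$
The signed measure $\mu_Q$ has mass one and does not depend on $T$. Shifting the profiles by $\theta\in\mathbb R^E$ adds $\partial\theta=\sum_e\theta_e(\delta_{e^+}-\delta_{e^-})$ to it. Since $G$ is connected, the image of $\partial$ consists of all signed measures on $V$ of mass zero. Therefore each $\mu\in\mathcal P(G)$ equals $\mu_Q$ for some $Q$, unique up to shifts in $\ker\partial\cong\mathbb R^k$.

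**Proposition 3.2.** *Let $\mu=\mu_Q$ and $\nu=\mu_{Q'}$ be finitely supported probability measures, and let $\Delta=\inf_{\theta\in\ker\partial}\|Q-\theta\cdot Q'\|$, with the norm of $\bigoplus_eL^2(\mathbb R)$. Then*
$$\Delta\le W_2(\mu,\nu)\le\sqrt{h+1}\,\Delta .$$

*Proof.* Route an optimal plan along shortest paths, and cut the paths at the vertices. Mass that does not move counts as a piece of length zero. The pieces in edge $e$ form a finite measure $\gamma_e$ on $[0,\ell_e]^2$, whose marginals agree with $\mu$ and $\nu$ on the open edge. Cutting does not increase the sum of squared lengths.

Let $\tilde Q_e,\tilde Q'_e$ be the extended quantile functions of the marginals of $\gamma_e$. Then $\|\tilde Q-\tilde Q'\|\le W_2(\mu,\nu)$, and telescoping along each path gives $\mu_{\tilde Q}-\mu_{\tilde Q'}=\mu-\nu$. After a common shift in $\mathbb R^E$ we have $\mu_{\tilde Q}=\mu$, and hence $\mu_{\tilde Q'}=\nu$. This proves the first inequality.

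Conversely, any representatives $Q,Q'$ define a coupling of $\mu+\rho_T$ and $\nu+\rho_T$. It has cost at most $\|Q-Q'\|^2$, and each of its moves stays in one closed edge. View it as a flow with sources $\mu$, sinks $\nu$, and one intermediate node for each atom of $\rho_T$. Decompose the flow into simple paths and cycles, and discard the cycles. Each path has at most $h+1$ steps. Sending its mass directly from source to sink multiplies its cost by at most $h+1$, by Cauchy–Schwarz. ∎

## 4 Hilbert Embeddings of Convex Quotients

An isometric action of $\mathbb R^k$ on $(X,d)$ is called *convex* if $\theta\mapsto d(x,\theta\cdot x)^2$ is convex for every $x$. The quotient $X/\mathbb R^k$ carries the distance $\inf_\theta d(x,\theta\cdot y)$.

**Theorem 4.1.** *For all $D\ge1$ and $k\ge0$ there is a finite $C(D,k)$ with the following property. If $c_2(X)\le D$, then $c_2(X/\mathbb R^k)\le C(D,k)$ for every convex action of $\mathbb R^k$ on $X$.*

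We write $C_k=C(1,k)$, with $C_0=1$. Our main result follows.

**Theorem 4.2.** *For every finite connected metric graph $G$,*
$$c_2(\mathcal P(G),W_2)\le C_k\sqrt{h+1}.$$
*In particular, $c_2(\mathcal P(\mathbb S^1),W_2)\le\sqrt2\,C_1$. Moreover, the finite measures on $(0,\ell)$ with the distance $Wb_2$ embed into Hilbert space with distortion $C_1$.*

*Proof.* Families of profiles form a subset of an affine Hilbert space, and $\ker\partial$ acts convexly on them by Lemma 3.1. Theorem 4.1 and Proposition 3.2 give the embedding for finitely supported measures. It extends to $\mathcal P(G)$ by density. The last claim follows in the same way from (2). ∎

Distortion one is impossible on the circle, since four equally spaced Dirac masses already require $\sqrt2$.

Appendix A reduces Theorem 4.1 to the following *standard form*, in which a point is split into dyadic frequency bands. Let $H_1,H_2,\dots$ be real separable Hilbert spaces with orthogonal one-parameter groups $U_\theta$. Assume that for $v\in H_j$,
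$$\|U_\theta v-v\|\le2^j|\theta|\,\|v\|\ \text{ for all }\theta,\qquad \|U_\theta v-v\|\ge\tfrac14\,2^j|\theta|\,\|v\|\ \text{ if }2^j|\theta|\le1. \tag{3}$$
On $\mathbb R\oplus H_1\oplus H_2\oplus\cdots$, set $\theta\cdot x=(x_0+\theta,U_\theta x_1,U_\theta x_2,\dots)$. For $K\ge1$ define
$$R_j(x)=1+\sum_{l=1}^j4^l\|x_l\|^2,\qquad X_K=\{x:\ R_j(x)\le K2^{j-l}R_l(x)\text{ for all }0\le l\le j\}.$$
Thus $R_j(x)$ measures the squared speed of the first $j$ bands under the action.

**Proposition 4.3.** *The distortion $c_2(X_K/\mathbb R)$ is bounded in terms of $K$ alone.*

The rest of this section proves the proposition. Constants in $\lesssim$ and $\asymp$ depend only on $K$. We first align each band with its own random shift. We then show that these shifts can be replaced by a single one.

### 4.1 A Randomized Alignment

Let $Z'$ and $F$ be separable Hilbert spaces with continuous orthogonal actions of $\mathbb R$. On $Z=\mathbb R\oplus Z'$, put $\theta\cdot(a,r)=(a+\theta,\theta\cdot r)$. Let $\xi$ be an isonormal Gaussian process on $Z'$, defined on $(\Omega,\mathbb P)$.

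For a noise level $\sigma>0$ and a *template* $z=(a,r)$, define
$$f_z(s,\omega)=\frac1{\sqrt{2\pi}\,\sigma}\exp\Big(-\frac{(a+s)^2}{2\sigma^2}+\frac{\xi(s\cdot r)}{\sigma}-\frac{\|r\|^2}{2\sigma^2}\Big).$$
With respect to $ds\otimes\mathbb P$, this is the joint density of a random shift $s$ and a noisy observation $\omega$ of $s\cdot r$. The marginal density and the posterior mean are
$$p_z=\int f_z\,ds,\qquad m_z=p_z^{-1}\int s f_z\,ds.$$
For $e\in F$ we set
$$\mathcal A_\sigma(z,e)=\sqrt{p_z}\;(m_z\cdot e)\in L^2(\Omega;F).$$

**Lemma 4.4.**

*(a) We have $\mathcal A_\sigma(\theta\cdot z,\theta\cdot e)=\mathcal A_\sigma(z,e)$, and $\mathcal A_\sigma(z,\cdot)$ is a linear isometry.*

*(b) We have $\|\mathcal A_\sigma(z,e)-\mathcal A_\sigma(z',e')\|^2\ge\frac12\inf_\theta\|e-\theta\cdot e'\|^2$.*

*(c) Let $\varphi>0$ and $L\ge1$. Suppose that*
$$\frac{\|\theta\cdot z-z\|}{\sigma}\le L\ \text{ for }|\theta|\le\varphi,\qquad \frac{\|\theta\cdot z-z\|}{\sigma}\ge\frac{(|\theta|/\varphi)^{1/4}}L-L\ \text{ for all }\theta, \tag{4}$$
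*and that $\|\theta\cdot e-e\|\le L\|e\|\,|\theta|/\varphi$ for all $\theta$. Then there is $c_L$, depending only on $L$, such that for all $z',e'$,*
$$\|\mathcal A_\sigma(z,e)-\mathcal A_\sigma(z',e')\|\le\|e-e'\|+c_L\|e\|\,\|z-z'\|/\sigma .$$

*Proof.* Since $f_{\theta\cdot z}(s,\omega)=f_z(s+\theta,\omega)$, we have $p_{\theta\cdot z}=p_z$ and $m_{\theta\cdot z}=m_z-\theta$. Together with $\int p_z\,d\mathbb P=1$, this gives (a).

For (b), note that $\int\sqrt{p_zp_{z'}}\,d\mathbb P\le1$. So the inner product of the two features is at most $\max\{0,\sup_\theta\langle e,\theta\cdot e'\rangle\}$. Their squared distance is therefore at least the smaller of $\|e\|^2+\|e'\|^2$ and $\inf_\theta\|e-\theta\cdot e'\|^2$, which implies (b).

Part (c) is proved in Appendix B. ∎

### 4.2 The Feature Map

Let $\Gamma_\sigma$ be the Gaussian feature map on a template space, so that $\langle\Gamma_\sigma(z),\Gamma_\sigma(z')\rangle=e^{-\|z-z'\|^2/2\sigma^2}$. Its values are unit vectors, and
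$$\|\Gamma_\sigma(z)-\Gamma_\sigma(z')\|\asymp\min\{1,\|z-z'\|/\sigma\}. \tag{5}$$
The rule $\theta\cdot\Gamma_\sigma(z)=\Gamma_\sigma(\theta\cdot z)$ defines an orthogonal action on their closed span. Let $\chi(t)=\min\{1,(2-|t|)_+\}$.

> **Construction 1: the feature map $\Psi$**
>
> **Input:** $x\in X_K$.
>
> 1. For each $j\ge0$, form the template $z_j(x)=\big(R_l(x)^{1/4}x_l\big)_{0\le l\le j}$ and its scale $\sigma_j(x)=2^{-j}R_j(x)^{3/4}$.
> 2. For each $j\ge1$ and $\sigma\in2^{\mathbb Z}$, set $e_{j,\sigma}(x)=\chi\big(\log_2(\sigma_j(x)/\sigma)\big)\,\big(x_j,\ \|x_j\|\,\Gamma_\sigma(z_j(x))\big)$.
> 3. Set $\Psi_{j,\sigma}(x)=\mathcal A_\sigma\big(z_j(x),e_{j,\sigma}(x)\big)$.
>
> **Output:** $\Psi(x)=\big((\|x_j\|)_{j\ge1},\ (\Psi_{j,\sigma}(x))_{j,\sigma}\big)$.

For each $j$, at most four values of $\sigma$ contribute. Hence $\Psi(x)$ has finite norm. Lemma 4.4(a) gives $\Psi(\theta\cdot x)=\Psi(x)$.

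The weights $R_l^{1/4}$ balance two needs. They grow fast enough that the total influence of one band on all later templates is bounded. They grow slowly enough that a shifted template does not return near its starting point, as the next lemma shows.

**Lemma 4.5.** *Let $x\in X_K$, $j\ge0$ and $\tau=2^j|\theta|$. Then*
$$\sigma_j(x)^2\min\{\tau^2,\tau^{1/2}\}\lesssim\|\theta\cdot z_j(x)-z_j(x)\|^2\le\sigma_j(x)^2\tau^2 .$$

*Proof.* Write $R_l=R_l(x)$ and $R_{-1}=0$. By (3), $\|(\theta\cdot x)_l-x_l\|^2\le\theta^2(R_l-R_{l-1})$. The reverse inequality holds up to a constant if $l=0$ or $2^l|\theta|\le1$. Also,
$$\tfrac23R_m^{3/2}\le\sum_{l\le m}R_l^{1/2}(R_l-R_{l-1})\le R_m^{3/2}.$$
Taking $m=j$ proves the upper bound, and the lower bound when $\tau\le1$.

If $\tau>1$, let $m\ge0$ be the largest index with $2^m|\theta|\le1$, or $m=0$ if there is none. Then $2^{j-m}\le2\tau$, so $R_m\ge R_j/(2K\tau)$. The bands $l\le m$ contribute $\gtrsim\theta^2R_m^{3/2}\gtrsim\sigma_j(x)^2\tau^{1/2}$. ∎

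By this lemma, (3) and (5), Lemma 4.4(c) applies to $z_j(x)$ and $e_{j,\sigma}(x)$ with $\varphi=2^{-j}$ and $L\lesssim1$ whenever $\sigma\asymp\sigma_j(x)$.

### 4.3 Distortion Analysis

Fix $x,y\in X_K$. From now on put $R_j=R_j(x)+R_j(y)$ and $R_{-1}=0$. This sequence also satisfies $R_j\le K2^{j-l}R_l$ for $0\le l\le j$. For $j\ge0$ define
$$w_j=\frac{R_j-R_{j-1}}{R_j},\qquad\varepsilon_j^2=4^{-j}R_j,\qquad\delta_j(\theta)=\|x_j-(\theta\cdot y)_j\|,$$
$$D_j(\theta)=\sum_{l\le j}(R_l/R_j)^{1/2}\,\delta_l(\theta)^2 .$$
For $j\ge1$ let $n_j^2=\|x_j\|^2+\|y_j\|^2$, so that $n_j^2=w_j\varepsilon_j^2$. Comparison with $\int_{R_l}^\infty t^{-3/2}dt$ gives
$$\sum_{j\ge l}w_j(R_l/R_j)^{1/2}\le3. \tag{6}$$

Differences between the band norms of $x$ and $y$ produce error terms. We collect them as
$$g_j^2=\sum_{l=1}^j4^{l-j}(\|x_l\|-\|y_l\|)^2,\qquad M_j=\sum_{l\le j}(R_l/R_j)^{1/2}g_l^2,\qquad r_j=g_j^2+w_jM_j .$$
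By (6),
$$\sum_jr_j\lesssim\sum_{j\ge1}(\|x_j\|-\|y_j\|)^2\le\min\{\|x-y\|^2,\ \|\Psi(x)-\Psi(y)\|^2\}. \tag{7}$$

**Lemma 4.6 (one band).** *For $j\ge1$ let $S_j=\sum_\sigma\|\Psi_{j,\sigma}(x)-\Psi_{j,\sigma}(y)\|^2$. Then*
$$S_j\lesssim\delta_j(0)^2+w_jD_j(0)+r_j, \tag{8}$$
$$\inf_\theta\Big[\delta_j(\theta)^2+w_j\min\{D_j(\theta),\varepsilon_j^2\}\Big]\lesssim S_j+r_j. \tag{9}$$

*Proof.* Let $t_l=|R_l(x)-R_l(y)|/R_l$. The triangle inequality gives $|R_l(x)^{1/2}-R_l(y)^{1/2}|\le2^lg_l$. Hence $t_l\lesssim g_l/\varepsilon_l$, and $n_lt_l\lesssim g_l$ for $l\ge1$.

Consider block $l$ of $z_j(x)-\theta\cdot z_j(y)$. Replace the smaller of the weights $R_l(x)^{1/4}$ and $R_l(y)^{1/4}$ by the larger, which is $\asymp R_l^{1/4}$. This leaves block $0$ unchanged, and changes block $l\ge1$ by $\lesssim R_l^{1/4}t_ln_l\lesssim R_l^{1/4}g_l$. So the quantity $T_j(\theta)=R_j^{-1/2}\|z_j(x)-\theta\cdot z_j(y)\|^2$ satisfies
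$$T_j(\theta)\lesssim D_j(\theta)+M_j,\qquad D_j(\theta)\lesssim T_j(\theta)+M_j. \tag{10}$$
If $n_j=0$, both claims are trivial. Otherwise we distinguish two cases.

**Case 1:** One of the ratios $R_j(x)/R_j(y)$ and $\|x_j\|/\|y_j\|$ lies outside $[1/2,2]$. Then $n_j\lesssim g_j$. The left sides of (8) and (9) are $\lesssim n_j^2$, so both claims hold.

**Case 2:** Both ratios lie in $[1/2,2]$. Every $\sigma$ that contributes to $S_j$ then satisfies $\sigma^2\asymp\sigma_j(x)^2\asymp R_j^{1/2}\varepsilon_j^2$. Thus
$$\|z_j(x)-\theta\cdot z_j(y)\|^2/\sigma^2\asymp T_j(\theta)/\varepsilon_j^2 .$$
The cutoff factors at $x$ and $y$ differ by $\lesssim t_j$. Using (5), we get
$$\|e_{j,\sigma}(x)-e_{j,\sigma}(y)\|^2\lesssim\delta_j(0)^2+g_j^2+w_jT_j(0).$$
Lemma 4.4(c) and (10) now give (8).

For (9), choose $\sigma\in2^{\mathbb Z}$ for which both cutoff factors equal one. For unit vectors $u,u'$ and $\alpha,\beta\ge0$ we have $\|\alpha u-\beta u'\|^2\ge\alpha\beta\|u-u'\|^2$. Hence Lemma 4.4(b) and (5) give
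$$S_j\gtrsim\inf_\theta\Big[\delta_j(\theta)^2+w_j\min\{T_j(\theta),\varepsilon_j^2\}\Big].$$
Applying (10) finishes the proof. ∎

Inequality (9) provides a separate shift for each band. We now merge them.

**Lemma 4.7 (one shift).** *Let $\theta_0=x_0-y_0$, let $\theta_1,\theta_2,\dots$ be real, and put $d_j=\min\{D_j(\theta_j),\varepsilon_j^2\}$. If $S>0$ and*
$$\sum_{j\ge0}\big[\delta_j(\theta_j)^2+w_jd_j\big]\le S,$$
*then $\|x-\theta\cdot y\|^2\lesssim S$ for some $\theta$.*

*Proof.* **Separation of shifts.** Take any $\theta,\theta'$ and let $u=\theta-\theta'$. The sum $\delta_l(\theta)+\delta_l(\theta')$ bounds both $\|(u\cdot x)_l-x_l\|$ and $\|(u\cdot y)_l-y_l\|$. Apply Lemma 4.5 to whichever of $x,y$ has the larger value of $R_j(\cdot)$. This gives
$$\min\{R_j|\theta-\theta'|^2,\ \varepsilon_j^2\}\lesssim D_j(\theta)+D_j(\theta'). \tag{11}$$

**High bands.** Let $B\ge1$ be a constant depending on $K$, fixed below. Let $J$ be the first index with $\varepsilon_J^2\le BS$. It exists because $\varepsilon_j^2\lesssim2^{-j}$. For $j\ge\max\{J,1\}$ and every $\theta$,
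$$\delta_j(\theta)^2\le2\varepsilon_j^2\le2K2^{J-j}BS.$$
These bands therefore contribute $\lesssim BS$ in total. If $J=0$, take $\theta=\theta_0$ and we are done.

**Blocks.** Otherwise, split $\{0,\dots,J-1\}$ greedily into consecutive blocks $I_0=\{0\},I_1,\dots,I_N$, each with $\sum w_j\in[1,2)$, and a remainder $I_{N+1}$ with $\sum w_j<1$. For $m\le N$, let $j_m$ minimize $d_j$ over $I_m$. Then
$$\sum_md_{j_m}\le S.$$
Since $\varepsilon_{j_m}^2>S$, we also have $d_{j_m}=D_{j_m}(\theta_{j_m})$.

For $j\ge1$ we have $w_j\le\log(R_j/R_{j-1})\le2Kw_j$. Consequently,
$$R_j\asymp R_{j_m}\ \ (j\in I_{m+1}),\qquad R_{j_{m'}}\ge e^{m'-m-1}R_{j_m}\ \ (m'\ge m). \tag{12}$$
In particular, $D_{j_m}(\cdot)\lesssim D_j(\cdot)$ for $j\in I_{m+1}$. If such a $j$ has $d_j<\varepsilon_j^2$, then (11) at the index $j_m$ yields
$$\min\{R_{j_m}|\theta_j-\theta_{j_m}|^2,\ \varepsilon_{j_m}^2\}\le c_K(d_j+d_{j_m}), \tag{13}$$
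where $c_K$ depends only on $K$.

**Choice of the shift.** Fix $B=\max\{1,c_K\}$. For $j=j_{m+1}$, the right side of (13) is at most $BS<\varepsilon_{j_m}^2$. So the minimum is attained by its first argument, and summing over $m$ gives
$$\sum_{m<N}R_{j_m}|\theta_{j_{m+1}}-\theta_{j_m}|^2\lesssim S.$$
Set $\theta=\theta_{j_N}$. By (12),
$$R_{j_m}^{1/2}|\theta-\theta_{j_m}|\lesssim\sum_{m\le m'<N}e^{-(m'-m)/2}R_{j_{m'}}^{1/2}|\theta_{j_{m'+1}}-\theta_{j_{m'}}|.$$
Young's convolution inequality then gives $\sum_mR_{j_m}|\theta-\theta_{j_m}|^2\lesssim S$. The term $m=0$ controls $\delta_0(\theta)^2$.

Finally, let $j\in I_{m+1}$. By (3),
$$\delta_j(\theta)^2\lesssim\delta_j(\theta_j)^2+w_j\min\{R_j|\theta_j-\theta_{j_m}|^2,\varepsilon_j^2\}+w_jR_j|\theta-\theta_{j_m}|^2 .$$
The middle term is $\lesssim w_j(d_j+d_{j_m})$. This is immediate if $d_j=\varepsilon_j^2$, and otherwise it follows from (12) and (13). Each block has weight less than two and $R_j\asymp R_{j_m}$, so the sum over $j$ is $\lesssim S$. ∎

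*Proof of Proposition 4.3.* Summing (8) and using (6) and (7) gives $\|\Psi(x)-\Psi(y)\|\lesssim\|x-y\|$. Since $\Psi$ is invariant, we may replace $y$ on the right by any $\theta\cdot y$.

Conversely, take any $S'>\|\Psi(x)-\Psi(y)\|^2$. Choose near-minimizers $\theta_j$ in (9), with total slack at most $S'$. By (7), Lemma 4.7 applies with $S\lesssim S'$. Hence
$$\|\Psi(x)-\Psi(y)\|\asymp\inf_\theta\|x-\theta\cdot y\|.\qquad∎$$

## 5 Sliced Transport on Circles and Graphs

Slicing compares high-dimensional measures through one-dimensional images.

**Definition 5.1.** Let $\pi$ be a probability measure on a parameter space, and let $P_u:\mathcal X\to G$ be a jointly measurable family of maps. For probability measures on $\mathcal X$, set
$$SW_G(\mu,\nu)^2=\int W_2^2(P_{u\#}\mu,P_{u\#}\nu)\,d\pi(u).$$

When $P_u$ projects $\mathbb S^{d-1}$ onto a uniformly random great circle, this is the spherical sliced Wasserstein distance of order two [7].

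**Theorem 5.2.** *The distance $SW_G$ embeds into Hilbert space with distortion $C_k\sqrt{h+1}$. In particular, the spherical sliced Wasserstein distance embeds with distortion $\sqrt2\,C_1$ for every $d$.*

*Proof.* Let $\Psi$ be the embedding of Theorem 4.2. As $\mathcal P(G)$ is compact, $\Psi$ is bounded and its range lies in a separable Hilbert space $H$. Send $\mu$ to the function $u\mapsto\Psi(P_{u\#}\mu)$ in $L^2(\pi;H)$, and integrate the square of (1). ∎

## 6 Applications

### 6.1 Kernels and Dimension Reduction

Let $d$ be one of the distances in Theorems 4.2 and 5.2, with embedding $\Psi$ of distortion $D$. For every $\gamma>0$, the kernel $\kappa(\mu,\nu)=\exp(-\gamma\|\Psi(\mu)-\Psi(\nu)\|^2)$ is positive definite and satisfies
$$e^{-\gamma D^2d(\mu,\nu)^2}\le\kappa(\mu,\nu)\le e^{-\gamma d(\mu,\nu)^2}.$$
On $\mathcal P(G)$ it is universal, since a Gaussian kernel composed with a continuous injection of a compact metric space into a separable Hilbert space is universal [11]. By the Johnson–Lindenstrauss lemma, any $N$ measures can also be represented in $\mathbb R^{O(\log N)}$ with distortion $2D$, whatever their support sizes.

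### 6.2 Measures of Unequal Mass

Let $\mathrm{OPT}_\lambda$ be the optimal partial transport cost with ground cost $d^2$ and a penalty $\lambda>0$ for each unit of mass created or destroyed.

**Corollary 6.1.** *On finite measures on $G$, the metric $\mathrm{OPT}_\lambda^{1/2}$ embeds into Hilbert space with distortion $2C_k\sqrt{h+2}\,\max\{1,\operatorname{diam}(G)/\sqrt\lambda\}$.*

*Proof.* It suffices to treat a finite family of measures. Add a point $\infty$, and give each measure an atom there so that all have the same large mass. By [4, Appendix C], $\mathrm{OPT}_\lambda^{1/2}$ is then the balanced quadratic transport distance for the metric $d'$ that equals $\min\{d,\sqrt{2\lambda}\}$ on $G$ and has $d'(x,\infty)=\sqrt\lambda$.

Place $\infty$ at the tip of a new pendant edge of length $\ell=\max\{\sqrt\lambda,\operatorname{diam}G\}$. The resulting graph distance lies between $d'$ and $2\ell d'/\sqrt\lambda$. Normalize the mass and apply Theorem 4.2. ∎

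### 6.3 Translation-Invariant Comparison of Distributions

For measures on $\mathbb R^d$ with finite first moment, the energy distance is given by
$$\mathcal E(\mu,\nu)^2=2\mathbb E|X-Y|-\mathbb E|X-X'|-\mathbb E|Y-Y'|,$$
where $X,X'\sim\mu$ and $Y,Y'\sim\nu$ are independent. It is Hilbertian [27].

**Corollary 6.2.** *The energy distance modulo translations embeds into Hilbert space with distortion $C_d$.*

*Proof.* The squared distance from $\mu$ to its translate by $\theta$ is $2\mathbb E|X-X'-\theta|-2\mathbb E|X-X'|$. This is convex in $\theta$, so Theorem 4.1 applies. ∎

### 6.4 Domains That Admit a Linearization

**Corollary 6.3.** *Let $M$ be a compact connected Riemannian manifold, or a finite connected Euclidean simplicial complex with its path metric. Then $c_2(\mathcal P(M),W_2)<\infty$ if and only if $\dim M\le1$.*

*Proof.* If $\dim M\le1$, then $M$ is a point or a metric graph, and Theorem 4.2 applies.

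The converse is the known planar obstruction [3, Remark 8], for which we recall a short argument. If $\dim M\ge2$, then $M$ contains a bi-Lipschitz copy of a square. Take finitely many signed measures of mass zero on $\{1,\dots,n\}^2$, and add the same large mass at every grid point. Their quadratic transport costs then equal their earth mover's distances for the $\ell_1$ ground metric. Indeed, $|u-v|^2\ge\|u-v\|_1$ on $\mathbb Z^2$, and the added mass allows any flow to be carried out in unit steps.

After rescaling, a finite value of $c_2(\mathcal P(M),W_2)$ would thus embed the square root of the planar earth mover's distance into Hilbert space with distortion independent of $n$. This would give that distance sketches of constant size and constant approximation, which do not exist [2]. ∎

## 7 Conclusion and future work

We showed that quadratic optimal transport on the circle, and on every finite metric graph, is bi-Lipschitz equivalent to a Hilbertian distance. The guarantee passes to sliced distances with no loss in the ambient dimension.

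Our results are existence theorems. The constants are large, and we make no claim about the cost of evaluating the features. It remains to find the best constant for the circle, a fast implementation, and the true growth of $C_k$. We also do not know whether the dependence on $\lambda$ in Corollary 6.1 can be removed.

## Appendix A. Relation Between Convex Actions and the Standard Form

We deduce Theorem 4.1 from Proposition 4.3. A partial infimum of a convex function is convex. So after taking the quotient by one coordinate of $\mathbb R^k$, the remaining action is again convex. By induction it suffices to treat $k=1$.

It also suffices to treat the orbits of a finite set $X_0\subset X$. These orbits are continuous, because finite convex functions are continuous. In this appendix, constants depend only on $D$.

**An equivariant embedding.** We use the averaging argument of [1]. Let $f$ have distortion $D$. Average $\|f(\theta\cdot x)-f(\theta\cdot y)\|^2$ over $\theta\in[-T,T]$, and let $T\to\infty$ along an ultrafilter. The limit is an invariant squared Hilbertian distance between $d^2$ and $D^2d^2$.

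We may thus regard $X$ as a subset of a real separable Hilbert space, equal to its closed affine span. The action extends to a continuous action by affine isometries. By convexity, $N_x(\theta)=\|\theta\cdot x-x\|^2$ satisfies
$$N_x(s\theta)\ge sD^{-2}N_x(\theta)\qquad(s\ge1,\ x\in X). \tag{14}$$

**Frequency bands.** We decompose the orbits spectrally, as in [24]. By Stone's theorem, the linear part of the action is $U_\theta=e^{\theta A}$ with $A$ skew-adjoint. For $l\in\mathbb Z$, let $\Pi_l$ be the spectral projection of $|A|$ onto $[0,2^l)$.

Put $c(\theta)=\Pi_l(\theta\cdot x-x)$ and $B_\theta=\int_0^\theta U_t\,dt$. The identity $c(t+\theta)=c(t)+U_tc(\theta)$ gives
$$B_sc(\theta)=\int_0^{s+\theta}c-\int_0^\theta c-\int_0^sc=B_\theta c(s).$$
For small $s\ne0$, the operator $B_s$ is invertible on the range of $\Pi_l$. Hence $c(\theta)=B_\theta v_l(x)$, where $v_l(x)=c'(0)$. In particular,
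$$\|c(\theta)\|\le|\theta|\,\|v_l(x)\|\ \text{ for all }\theta,\qquad\|c(\theta)\|\ge\tfrac12|\theta|\,\|v_l(x)\|\ \text{ if }2^l|\theta|\le1.$$

We have $v_{l-1}(x)=\Pi_{l-1}v_l(x)$, $v_l(\theta\cdot x)=U_\theta v_l(x)$ and $v_l(x)-v_l(y)=A\Pi_l(x-y)$. Define $x_l=A^{-1}(\Pi_l-\Pi_{l-1})v_l(x)$. Then
$$x_l-y_l=(\Pi_l-\Pi_{l-1})(x-y),\qquad(\theta\cdot x)_l=U_\theta x_l,$$
$$\|v_l(x)\|^2-\|v_{l-1}(x)\|^2\asymp4^l\|x_l\|^2 .$$

**Growth.** Let $\theta=2^{-l}$. For every $\omega\ge2^l$, the mean of $|e^{it\omega}-1|^2$ over $t\in[0,\theta]$ is at least $1/4$. By (14), $N_x(t)\le D^2N_x(\theta)$ on this interval. Thus $\sum_{j>l}\|x_j\|^2\le4D^2N_x(\theta)$, and for $s\ge1$,
$$sD^{-2}N_x(\theta)\le N_x(s\theta)\le s^2\theta^2\|v_l(x)\|^2+16D^2N_x(\theta).$$
Taking $s=32D^4$ gives $N_x(2^{-l})\lesssim4^{-l}\|v_l(x)\|^2$. Using (14) once more, we obtain for $j\ge l$ that
$$\|v_j(x)\|^2\lesssim4^jN_x(2^{-j})\lesssim4^j2^{l-j}N_x(2^{-l})\lesssim2^{j-l}\|v_l(x)\|^2. \tag{15}$$

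**Low frequencies.** As $l\to-\infty$, the vector $v_l(x)$ converges to a vector $b\in\ker A$ that does not depend on $x$. It satisfies $\langle\theta\cdot x-x,b\rangle=\theta\|b\|^2$. Move each point of $X_0$ along its orbit so that $\langle x,b\rangle=0$. Then $\|x-\theta\cdot y\|\ge|\theta|\,\|b\|$ for $x,y\in X_0$.

Put $\eta_l=2^l+\max_{x\in X_0}\|v_l(x)\|$ and
$$d_l(x,y)^2=\inf_\theta\big(\|x-\theta\cdot y\|^2+\eta_l^2\theta^2\big).$$
As $l\to-\infty$, $\eta_l$ decreases to $\|b\|$. So $d_l$ converges on $X_0$ to a distance within a factor $\sqrt2$ of $\inf_\theta\|x-\theta\cdot y\|$. It remains to bound $c_2(X_0,d_l)$ uniformly in $l$.

Since $\|\Pi_l(\theta\cdot y-y)\|\le\eta_l|\theta|$,
$$d_l(x,y)^2\asymp\|\Pi_l(x-y)\|^2+\inf_\theta\Big(\eta_l^2\theta^2+\sum_{j>l}\|x_j-U_\theta y_j\|^2\Big).$$
The first term is a squared Hilbertian distance. In the second, use $2^l\theta$ as the group parameter and set $x'=(2^l/\eta_l)(0,x_{l+1},x_{l+2},\dots)$. Up to a fixed scale, this term is the squared quotient distance between $x'$ and $y'$ in a standard form satisfying (3). Moreover,
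$$R_j(x')\asymp1+\eta_l^{-2}\|v_{l+j}(x)\|^2.$$
By (15), $x'\in X_K$ for some $K$ depending only on $D$. Proposition 4.3 completes the proof of Theorem 4.1. ∎

## Appendix B. Stability of the Randomized Alignment

We prove Lemma 4.4(c). Constants depend only on $L$, and $\mathbb E$ denotes expectation under $f_z\,ds\,d\mathbb P$.

**Likelihood ratios.** For $v=(v_0,v')\in Z$, define
$$\zeta(v)=-v_0(a+s)/\sigma+\xi(s\cdot v')-\langle r,v'\rangle/\sigma .$$
Under $f_z$, the variable $(a+s)/\sigma$ is standard normal. Given $s$, the last two terms form an isonormal process in $v'$, by the Cameron–Martin formula. Thus $\zeta$ is isonormal on $Z$. Direct substitution gives
$$f_{z+\sigma v}/f_z=\exp\big(\zeta(v)-\|v\|^2/2\big). \tag{16}$$

**Posterior concentration.** We claim that (4) implies
$$\mathbb E(s-m_z)^4\lesssim\varphi^4. \tag{17}$$
Let $v_u=(u\cdot z-z)/\sigma$ and $\Lambda(u)=\exp(\zeta(v_u)-\|v_u\|^2/2)$. By (16), the posterior density at $s+u$ is $\Lambda(u)/\int\Lambda$.

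Fix $q\in\mathbb Z$, and put $I=[q\varphi,(q+1)\varphi)$ and $\Delta=\|v_{q\varphi}\|$. The event $\mathcal T=\{\zeta(v_{q\varphi})>\Delta^2/2\}$ has probability at most $e^{-\Delta^2/8}$. For $u\in I$ we have $\|v_u-v_{q\varphi}\|\le L$. So under the measure tilted by $\Lambda(u)$, the variable $\zeta(v_{q\varphi})$ is Gaussian with variance $\Delta^2$ and mean at least $\Delta^2-L\Delta$. Hence
$$\mathbb E\Big[\mathbf 1_{\mathcal T^c}\int_I\Lambda\Big]\le\varphi\,e^{-(\Delta/2-L)_+^2/2}.$$
By Jensen's inequality,
$$\mathbb E\Big[\Big(\int_0^\varphi\Lambda\Big)^{-1}\Big]\le\varphi^{-2}\int_0^\varphi\mathbb E\big[\Lambda(u)^{-1}\big]du\le e^{L^2}/\varphi.$$
The ratio $\int_I\Lambda/\int\Lambda$ is at most one, and so at most its square root. Cauchy–Schwarz now gives
$$\mathbb E\,\frac{\int_I\Lambda}{\int\Lambda}\le e^{-\Delta^2/8}+e^{L^2/2}e^{-(\Delta/2-L)_+^2/4}.$$
Since $\Delta\ge|q|^{1/4}/L-L$, the right side is $\lesssim e^{-c\sqrt{|q|}}$ for some $c>0$ depending on $L$. Finally, $(s-m_z)^4\le\int u^4\Lambda(u)\,du/\int\Lambda$ by Jensen's inequality. Summing over $q$ proves (17).

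**Perturbing the template.** By Lemma 4.4(a), it suffices to treat $e'=e$. If $\|z'-z\|>\sigma$, the trivial bound $2\|e\|$ is enough.

Otherwise, let $v=(z'-z)/\sigma$ and $z_t=z+t\sigma v$ for $t\in[0,1]$. Each $z_t$ satisfies (4) with $L+2$ in place of $L$. Write $\mathbb E_t,\zeta_t,p_t,m_t$ for the objects attached to $z_t$. By (16), the densities $f_{z_t}$ form an exponential family in $t$. We may therefore differentiate under the integral for almost every $\omega$, which gives
$$\partial_t\sqrt{p_t}=\tfrac12\sqrt{p_t}\;\mathbb E_t[\zeta_t(v)\mid\omega],\qquad\partial_tm_t=\mathbb E_t[(s-m_t)\,\zeta_t(v)\mid\omega].$$
The first expression has $L^2(\mathbb P)$ norm at most $\|v\|/2$. For the second, (17) yields
$$\int p_t(\partial_tm_t)^2d\mathbb P\le\big(\mathbb E_t(s-m_t)^4\big)^{1/2}\big(\mathbb E_t\,\zeta_t(v)^4\big)^{1/2}\lesssim\varphi^2\|v\|^2 .$$
For almost every $\omega$, the curve $t\mapsto\sqrt{p_t}\,(m_t\cdot e)$ has speed at most
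$$\|e\|\,\big|\partial_t\sqrt{p_t}\big|+L\|e\|\sqrt{p_t}\,|\partial_tm_t|/\varphi.$$
Integrating over $t$ and applying Minkowski's inequality gives $\|\mathcal A_\sigma(z,e)-\mathcal A_\sigma(z',e)\|\lesssim\|e\|\,\|v\|$, as required. ∎
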